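\documentclass[10pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{float, algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bg}{\mathbf g}
\newcommand{\bU}{\mathbf U}
\newcommand{\bL}{\mathbf L^2(\Omega)}
\newcommand{\cJ}{\mathcal J}
\newcommand{\R}{\mathbb R}

\title{\bfseries SHARP ITERATION COMPLEXITY OF OPTIMAL-STEP METHODS FOR THE NASH EQUILIBRIUM OF A BI-OBJECTIVE STOKES CONTROL PROBLEM}
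\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players steer one stationary Stokes flow toward different targets. Their costs are quadratic, they observe the same region, and no constraints are imposed. In each round both players simultaneously take $s$ conjugate gradient steps on their own cost. Thus $s=1$ is the optimal-step gradient method and $s=\infty$ is best-response play. If $\kappa\ge2$ bounds the conditioning of the two individual problems, we prove that the worst-case number of rounds per digit of accuracy is, up to absolute constants,
\[
\kappa\quad\text{for }s=1,\qquad\qquad \kappa+\kappa^{3/2}/s\quad\text{for }2\le s\le\infty .
\]
In the worst case, one line search per round is therefore as good as an exact best response, while two steps per round are slower by a factor of order $\sqrt\kappa$. The upper bounds hold for all positive viscosities and control costs, for the continuous problem and for its conforming finite element approximations. The slowdown is exhibited by specially constructed control operators of finite rank, and for these it occurs on an open set of targets.
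\end{abstract}

\noindent\textbf{Keywords:} Nash equilibrium, optimal control, Stokes equations, exact line search, inner--outer iteration, iteration complexity.

\noindent\textbf{Mathematics Subject Classification (2020):} 49M41, 65F10, 65K10, 76D55, 91A10.

\section{Introduction}

In the classical control theory of partial differential equations, one decision maker minimizes one functional \cite{lions}. If the equation is linear and the functional is quadratic, the simplest algorithm is steepest descent with exact line search. It has no parameter to tune, and by Kantorovich's inequality \cite{kantorovich} it gains a digit of accuracy in $O(\kappa)$ iterations, where $\kappa$ is the condition number.

When two decision makers act on the same system with different objectives, the minimizer is replaced by a Nash equilibrium. Such equilibria have been computed by conjugate gradient \cite{rgp}, semismooth Newton \cite{borzikanzow} and multigrid \cite{rahman} methods, all applied to the coupled optimality system. A game raises a further question, emphasized by Ba\c{s}ar \cite{basar}: do players who know only their own costs, and who simply try to lower them, reach the equilibrium, and how fast?

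For fluid problems, iterative algorithms were studied by Fern\'andez-Cara and Mar\'in-Gayte \cite{fcmg}. They allow different observation regions and nonlinear equations, and obtain convergence for some of their algorithms when the controls are sufficiently expensive. Buda, Rathish Kumar and Rathi \cite{source} consider the Stokes game with a common observation region. They show that it has a unique equilibrium for all positive control costs and analyze its finite element approximation. To compute the equilibrium they state an optimal-step gradient method, in which both players perform an exact line search at the same time, and they report experiments at Reynolds numbers up to $1200$. They give no convergence analysis of this method. Small viscosity has the same effect as cheap control, so arguments that require expensive controls do not cover this regime.

The method belongs to a natural family, in which each player takes $s$ conjugate gradient steps before looking at the opponent again. For one player this is the optimum $s$-gradient method \cite{forsythe}. For two players it is a two-stage block Jacobi iteration. The classical theory of such iterations treats linear inner solvers \cite{nichols,lrs} or prescribed inner tolerances \cite{golub}. For suitable nonnegative splittings it shows that additional inner steps do not hurt \cite{lrs}. Local steps in strongly monotone games have recently been analyzed in \cite{yoon,zindari}, with prescribed small step sizes. The resulting round counts are quadratic in the condition number in general, and better for weakly coupled games. Optimal constant steps for alternating two-block least squares are found in \cite{pengyin} under an orthogonality assumption. We know of no sharp rate for simultaneous, undamped line searches.

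In this work we determine the worst-case complexity of the whole family for the unconstrained two-player game of \cite{source}. Let $\kappa\ge2$ bound the conditioning of each player's own problem, in the sense of \eqref{eq:kappa}. The number of rounds needed to reduce the squared error by a factor $\varepsilon\le1/4$ is, up to absolute constants,
\begin{equation}\label{eq:main}
N_1\asymp\kappa\log\frac1\varepsilon,\qquad\qquad
N_s\asymp\Big(\kappa+\frac{\kappa^{3/2}}{s}\Big)\log\frac1\varepsilon\quad(2\le s\le\infty).
\end{equation}
The worst case is taken over control operators, data and starting points. The first formula says that, up to a constant, Kantorovich's bound survives the presence of an opponent. It cannot be proved round by round, because a single round may remove only a fraction $O(\kappa^{-2})$ of the error. The second formula says that the case $s=1$ is exceptional. A second step costs a factor of order $\sqrt\kappa$, and the loss is recovered only when $s$ reaches order $\sqrt\kappa$. These are statements about non-cooperative play. A coordinated solver can do better (Remark~\ref{rem:variants}).

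There are three parts to the work. First, Section~\ref{sec:2} puts the continuous and discrete games in a common form. Second, Section~\ref{sec:3} states the results and proves the upper bounds. The main tool is an inequality that links two consecutive rounds and shows that the sums of consecutive gradients are square summable, with a constant independent of $\kappa$. Third, Section~\ref{sec:4} constructs Stokes games that give the matching lower bounds. Section~\ref{sec:5} concludes with some open questions.

\section{Problem Formulation: the Bi-Objective Stokes Game}\label{sec:2}

Let $\Omega$ be a bounded Lipschitz domain in $\R^2$ or $\R^3$, and let $\lambda_\Omega$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. Put $\mathbf H=\mathbf H_0^1(\Omega)$ and $Q=L^2_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$ spaces, of Euclidean spaces and of their products. For a self-adjoint operator $M\ge0$ we put $\|v\|_M^2=(Mv,v)$.

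\subsection{The Nash control problem}

Fix a viscosity $\nu>0$, control costs $\alpha_1,\alpha_2>0$, bounded linear operators $B_1,B_2$ on $\bL$, and data $\mathbf f,\by_{1,d},\by_{2,d}\in\bL$. Player $i$ chooses $\bv_i\in\bU_i=\bL$. The state $(\by,p)\in\mathbf H\times Q$ solves
\begin{equation}\label{eq:state}
\begin{cases}
\nu(\nabla\by,\nabla\mathbf w)-(p,\nabla\cdot\mathbf w)=(\mathbf f+B_1\bv_1+B_2\bv_2,\mathbf w)&\forall\,\mathbf w\in\mathbf H,\\
(q,\nabla\cdot\by)=0&\forall\,q\in Q,
\end{cases}
\end{equation}
and player $i$ pays
\begin{equation}\label{eq:cost}
\cJ_i(\bv_1,\bv_2)=\tfrac12\|\by-\by_{i,d}\|^2+\tfrac{\alpha_i}2\|\bv_i\|^2 .
\end{equation}

\begin{definition}[Nash equilibrium]
A pair $(\bu_1,\bu_2)$ is a Nash equilibrium if $\bu_1$ minimizes $\cJ_1(\cdot,\bu_2)$ over $\bU_1$ and $\bu_2$ minimizes $\cJ_2(\bu_1,\cdot)$ over $\bU_2$.
\end{definition}

\subsection{Finite element approximation}

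The discrete game replaces $\mathbf H\times Q$ by a conforming inf--sup stable pair \cite{girault}, and $\bU_i$ by a finite-dimensional subspace of $\bL$. The three meshes may be unrelated. We treat the continuous and discrete games together and use the same symbols for both.

Let $S$ map a force in $\bL$ to the corresponding continuous or discrete velocity. This operator is self-adjoint, and testing \eqref{eq:state} with the velocity gives $\|S\|\le(\nu\lambda_\Omega)^{-1}$. Put $S_i=SB_i:\bU_i\to\bL$. We call a number $\kappa$ \emph{admissible} if
\begin{equation}\label{eq:kappa}
\kappa\ \ge\ 1+\|S_i\|^2/\alpha_i,\qquad i=1,2.
\end{equation}
It then bounds the condition number of the Hessian $\mathcal A_i=\alpha_iI+S_i^*S_i$ of player $i$'s own problem. In particular,
\begin{equation}\label{eq:kappanu}
\kappa=1+\max_{i=1,2}\frac{\|B_i\|^2}{\alpha_i\nu^2\lambda_\Omega^2}
\end{equation}
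is admissible for the continuous game and for all its discretizations.

\subsection{Optimality condition and scaling}

Let $\mathcal P_{U_i}$ be the $L^2$-projection onto $\bU_i$. The gradient of $\cJ_i$ with respect to $\bv_i$ is
\begin{equation}\label{eq:grad}
\bg_i=\alpha_i\bv_i+\mathcal P_{U_i}B_i^*\boldsymbol\varphi_i,\qquad \boldsymbol\varphi_i=S(\by-\by_{i,d}).
\end{equation}
Equilibria are characterized by $\bg_1=\bg_2=0$. As observed in \cite{source}, this linear system is coercive, so there is exactly one equilibrium $(\bu_1,\bu_2)$. We denote its state by $\bar\by$. The system is also symmetric, which means that the game is a potential game \cite{monderer}. We measure the error of a pair $(\bv_1,\bv_2)$ with state $\by$ by
\begin{equation}\label{eq:E}
E=\|\by-\bar\by\|^2+\alpha_1\|\bv_1-\bu_1\|^2+\alpha_2\|\bv_2-\bu_2\|^2 .
\end{equation}

Fix an admissible $\kappa$ and set
\[
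m=1/\kappa,\qquad e_i=\sqrt{\kappa\alpha_i}\,(\bv_i-\bu_i),\qquad g_i=\bg_i/\sqrt{\kappa\alpha_i},\qquad F_i=S_i/\sqrt{\kappa\alpha_i}.
\]
With $A_i=mI+F_i^*F_i$ and $C=F_1^*F_2$ we have
\begin{equation}\label{eq:R}
g=Re,\qquad E=\|e\|_R^2,\qquad
R=\begin{pmatrix}A_1&C\\C^*&A_2\end{pmatrix}\ge mI,\qquad A_1\le I,\quad A_2\le I .
\end{equation}
The upper bounds below use nothing but \eqref{eq:R}. They therefore apply to any self-adjoint two-block system with these properties.

\section{Optimal-Step Methods and Their Complexity}\label{sec:3}

\subsection{The iteration}

\begin{algorithm}[H]
\caption{Simultaneous optimal-step play with $s$ steps per round}\label{alg}
Choose $(\bu_1^0,\bu_2^0)\in\bU_1\times\bU_2$. For $n=0,1,2,\dots$ perform the following round.

\smallskip
\textbf{Step 1.} Compute the state $\by^n$ of $(\bu_1^n,\bu_2^n)$ from \eqref{eq:state}.

\textbf{Step 2.} For $i=1,2$, compute the adjoint state and the gradient $\bg_i^n$ from \eqref{eq:grad}, and let
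\[
W_i^n=\operatorname{span}\{\bg_i^n,\ \mathcal A_i\bg_i^n,\ \dots,\ \mathcal A_i^{s-1}\bg_i^n\}\qquad(W_i^n=\bU_i\text{ if }s=\infty).
\]

\textbf{Step 3.} Update both controls at once:
\[
\bu_1^{n+1}=\argmin_{\bv_1\in\bu_1^n+W_1^n}\cJ_1(\bv_1,\bu_2^n),\qquad
\bu_2^{n+1}=\argmin_{\bv_2\in\bu_2^n+W_2^n}\cJ_2(\bu_1^n,\bv_2).
\]
\end{algorithm}

For finite $s$, Step~3 consists of $s$ conjugate gradient steps and needs $O(s)$ Stokes solves. For $s=1$ it is an exact line search along each player's gradient. This is Algorithm~2 of \cite{source}, read with $\mathbf f$ and $\by_{i,d}$ restored in the state and adjoint equations and with the line search taken along the current gradient. Arithmetic is exact throughout, and $E^n$ denotes the error \eqref{eq:E} of $(\bu_1^n,\bu_2^n)$.

\subsection{\textit{A priori} estimates}

The first two theorems hold for the continuous game and for every discrete game, with any admissible $\kappa$, any data and any initial controls.

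\begin{theorem}[One step per round]\label{thm:one}
For $s=1$, the sequence $E^n$ is nonincreasing and
\[
E^n\le\exp\Big(1-\frac{n}{91\,\kappa}\Big)E^0\qquad(n\ge0).
\]
\end{theorem}

\begin{theorem}[Several steps per round]\label{thm:many}
For $1\le s\le\infty$, the sequence $E^n$ is nonincreasing and
\[
E^n\le\exp\Big(1-\frac{n}{3\kappa+2\kappa^{3/2}/s}\Big)E^0\qquad(n\ge0).
\]
This remains true if each $W_i^n$ is replaced by any closed subspace of $\bU_i$ that contains it.
\end{theorem}

The next theorem shows that the term $\kappa^{3/2}/s$ is needed as soon as $s\ge2$.

\begin{theorem}[Slow convergence]\label{thm:slow}
Let $\Omega,\nu,\alpha_1,\alpha_2$ be given, let $2\le s<\infty$, and let $\sqrt\kappa\ge3000\,s$. There are operators $B_1,B_2$ of ranks $s+1$ and $2$ for which $\kappa$ is admissible in the continuous game, and a nonempty open set of targets $(\by_{1,d},\by_{2,d})\in\bL\times\bL$, with the following property. For $\mathbf f=0$ and zero initial controls,
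\[
E^n\ge\frac12\Big(1-\frac{352\,s}{\kappa^{3/2}}\Big)^{2n}E^0>0\qquad(n\ge0).
\]
It suffices that player~1 takes $s$ steps per round. Player~2 may take any positive number of steps, or play exact best responses.
\end{theorem}

Fix $\Omega,\nu,\alpha_1,\alpha_2$. Let $N_s(\kappa,\varepsilon)$ be the least $n$ such that $E^n\le\varepsilon E^0$ holds in every continuous or discrete game for which $\kappa$ is admissible, for all data and all initial controls.

\begin{theorem}[Sharp complexity]\label{thm:main}
For $\kappa\ge2$ and $0<\varepsilon\le1/4$, the numbers $N_s(\kappa,\varepsilon)$ satisfy \eqref{eq:main}. The implied constants are absolute. In particular, they do not depend on $s$.
\end{theorem}

Theorems~\ref{thm:one} and \ref{thm:many} follow from the four lemmas below. Theorems~\ref{thm:slow} and \ref{thm:main} are proved in Section~\ref{sec:4}.

\subsubsection{Proof of the upper bounds}

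We work in the variables \eqref{eq:R}. The scaling does not change the spaces $W_i^n$. We usually drop the index $n$, and mark quantities of rounds $n+1$ and $n+2$ by one and two primes. Put
\[
D=\diag(A_1,A_2),\qquad J=\diag(I,-I),\qquad \widetilde R=JRJ=2D-R,
\]
so that $mI\le\widetilde R\le2D$. Write a round as $e'=e-d$ and $g'=g-Rd$, and define
\[
w=g-Dd,\qquad z=\widetilde Rd,\qquad \delta=\|d\|_{\widetilde R}=\|Jd\|_R,\qquad \sigma=g+g'=2w+z .
\]
Step~3 of the algorithm says exactly that
\begin{equation}\label{eq:galerkin}
d_i\in W_i,\qquad w_i\perp W_i,\qquad i=1,2.
\end{equation}

The identity in \eqref{eq:energy} below is the one behind the classical convergence criterion $2D-R>0$ for the block Jacobi method \cite{hackbusch}.

\begin{lemma}[One round]\label{lem:round}
If $g_i\in W_i$ for $i=1,2$, then
\begin{align}
E-E'&=\delta^2\ge m\|d\|^2\ge m^2E,\label{eq:energy}\\
E&\le\tfrac\kappa4\|\sigma\|^2+\kappa\delta^2.\label{eq:mid}
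\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:galerkin}, $(g,d)=\|d\|_D^2$. Hence $E-E'=2(g,d)-\|d\|_R^2=\delta^2\ge m\|d\|^2$. Also $\|g\|^2=(Dd,g)\le\|d\|_D\|g\|$, so
\begin{equation}\label{eq:chain}
mE\le\|g\|^2\le\|d\|_D^2\le\|d\|^2 .
\end{equation}
This proves \eqref{eq:energy}. Since $\sigma=2R(e-d/2)$ and $\|d\|_R^2=2\|d\|_D^2-\delta^2$,
\begin{equation}\label{eq:half}
\tfrac14(R^{-1}\sigma,\sigma)=\|e-d/2\|_R^2=E-\tfrac12\|d\|_D^2-\tfrac14\delta^2 .
\end{equation}
Now \eqref{eq:mid} follows from $R^{-1}\le\kappa I$ and $\|d\|_D^2\le\kappa\delta^2$.
\end{proof}

By \eqref{eq:energy}, all sequences that we sum below decay geometrically, and
\begin{equation}\label{eq:sumdelta}
\sum_{n\ge0}\delta_n^2=E^0 .
\end{equation}
By itself, \eqref{eq:energy} gives only $O(\kappa^2)$ rounds per digit. To do better we bound $\sum_n\|\sigma^n\|^2$ and use \eqref{eq:mid}.

Let $Z=(g_1,z_1)$. Since $g_1\perp w_1$, we have $(g_1,\sigma_1)=Z$, and expanding $g_1'=\sigma_1-g_1$ gives
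\begin{equation}\label{eq:tele}
\|\sigma_1\|^2=\|g_1'\|^2-\|g_1\|^2+2Z .
\end{equation}
The Cauchy--Schwarz inequality for $\widetilde R$, applied to $d$ and $(g_1,0)$, gives
\begin{equation}\label{eq:Z}
|Z|\le\|g_1\|_{A_1}\,\delta .
\end{equation}
This bound is only of first order in $\delta$. The key point is that, for line searches, the first-order parts of two consecutive values of $Z$ cancel.

\begin{lemma}[Two rounds]\label{lem:key}
For $s=1$,
\[
Z+Z'\le\tfrac34\|\sigma_1\|^2+7\delta^2+38\delta'^2 .
\]
\end{lemma}

\begin{proof}
Put $G=\|g_1\|_{A_1}$ and $K=\max\{\|\sigma_1\|,\delta\}$. If $G\le3K$, then $\|g_1'\|_{A_1}\le G+\|\sigma_1\|\le4K$, and \eqref{eq:Z} yields
\[
Z+Z'\le K(3\delta+4\delta')\le\tfrac34K^2+\tfrac13(3\delta+4\delta')^2\le\tfrac34\|\sigma_1\|^2+7\delta^2+11\delta'^2 .
\]
From now on assume $G>3K$. Then $g_1\ne0$ and $\|g_1'\|\ge\|g_1\|-\|\sigma_1\|\ge\frac23\|g_1\|$.

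\medskip\noindent\textbf{(I) Notation.}
Write $d_i=\rho_ig_i$ with $\rho_i\ge0$, taking $\rho_i=0$ if $g_i=0$. Put
\[
a=\frac1{\rho_1}=\frac{G^2}{\|g_1\|^2}\le1,\qquad X_i=\|d_i\|_{A_i},\qquad c=(Cd_2,d_1),
\]
and define $\rho_i',a',X_i',c'$ in the same way. By \eqref{eq:galerkin},
\begin{equation}\label{eq:rel}
X_i^2=\rho_i\|g_i\|^2,\qquad\delta^2=X_1^2+X_2^2-2c,\qquad(g_1',d_1)=(g_2',d_2)=-c .
\end{equation}
Positivity of $R$ gives $|c|\le X_1X_2$, so $|X_1-X_2|\le\delta$. Since $X_1=G/a>3\delta$, we get $X_2>\frac23X_1>0$. Hence $\rho_2>0$, and $\mu=c/X_2^2$ satisfies
\begin{equation}\label{eq:mu}
|\mu|\le\tfrac32,\qquad\mu c\ge2c-X_2^2=X_1^2-\delta^2 .
\end{equation}

\medskip\noindent\textbf{(II) The two step sizes change by nearly the same factor.}
By \eqref{eq:rel}, $(g_i,d_i')=-c\rho_i'/\rho_i$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda:=(g,Jd')=c\Big(\frac{\rho_2'}{\rho_2}-\frac{\rho_1'}{\rho_1}\Big).
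\end{equation}
The last identity in \eqref{eq:rel}, used in the next round, says that $(g'',Jd')=0$. Thus
\[
\Lambda=(g-g'',Jd')=(R(d+d'),Jd'),\qquad|\Lambda|\le\|d+d'\|_R\,\delta' .
\]
Every $v=(v_1,v_2)$ equals $2(v_1,0)-Jv$, so
\[
\|d+d'\|_R\le2\|d_1+d_1'\|_{A_1}+\delta+\delta' .
\]

Let $b=g_1/\|g_1\|$ and $b'=g_1'/\|g_1'\|$. From
\[
\|\sigma_1\|^2=(\|g_1\|-\|g_1'\|)^2+\|g_1\|\,\|g_1'\|\,\|b+b'\|^2
\]
we get $\|b+b'\|\le\sqrt{3/2}\,\|\sigma_1\|/\|g_1\|$. Since $\sqrt a=\|b\|_{A_1}$ and $\sqrt{a'}=\|b'\|_{A_1}$, it follows that
\[
\big|\sqrt{a'/a}-1\big|\le\sqrt{3/2}\,\|\sigma_1\|/G\le0.41,
\qquad\text{and so}\qquad|a'/a-1|\le3\|\sigma_1\|/G .
\]
The vector $a'(d_1+d_1')=\sigma_1+(a'/a-1)g_1$ therefore has $A_1$-norm at most $4\|\sigma_1\|$. Using $a'\le1$, we conclude that
\begin{equation}\label{eq:Lbound}
a'|\Lambda|\le(8\|\sigma_1\|+\delta+\delta')\,\delta' .
\end{equation}

\medskip\noindent\textbf{(III) Cancellation.}
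By \eqref{eq:rel}, $c^2\le\|g_2'\|^2\|d_2\|^2=\rho_2X_2^2\|g_2'\|^2$. Together with \eqref{eq:Lambda}, this gives
\[
X_2'^2=\rho_2'\|g_2'\|^2\ge\mu c\,\frac{\rho_2'}{\rho_2}=\mu c\,\frac a{a'}+\mu\Lambda .
\]
By \eqref{eq:mu} and $aX_1^2=\|g_1\|^2$,
\[
a'X_2'^2\ge\|g_1\|^2-\delta^2-\tfrac32a'|\Lambda| .
\]
On the other hand, $z_1'=A_1d_1'-Cd_2'$ and $g_1'=a'd_1'$. Hence
\[
2Z'=2a'(X_1'^2-c')=a'(\delta'^2+X_1'^2-X_2'^2)\le\delta'^2+\|g_1'\|^2-\|g_1\|^2+\delta^2+\tfrac32a'|\Lambda| .
\]
Inserting \eqref{eq:tele} and \eqref{eq:Lbound}, we obtain
\[
Z+Z'\le\tfrac12\big(\|\sigma_1\|^2+\delta^2+\delta'^2\big)+6\|\sigma_1\|\delta'+\tfrac34(\delta+\delta')\delta' .
\]
Since $6\|\sigma_1\|\delta'\le\frac14\|\sigma_1\|^2+36\delta'^2$, the right-hand side is at most $\frac34\|\sigma_1\|^2+\delta^2+38\delta'^2$.
\end{proof}

For general $s$ we use a weighted version of \eqref{eq:tele}. The weight comes from the Chebyshev polynomial of the fourth kind, which is familiar from multigrid smoothing \cite{lottes}.

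\begin{lemma}[Polynomial weight]\label{lem:poly}
Let $1\le s<\infty$. There is a bounded self-adjoint operator $\Phi\ge\frac13I$, depending only on $s$ and $D$, with the following property. If $W_i$ contains $g_i,A_ig_i,\dots,A_i^{s-1}g_i$ for $i=1,2$, then
\[
\tfrac14\|\sigma\|^2\le\|g'\|_\Phi^2-\|g\|_\Phi^2+2\Big(1+\frac{\sqrt\kappa}s\Big)\delta^2 .
\]
\end{lemma}

\begin{proof}
For $\lambda=\sin^2\vartheta$ let
\[
r(\lambda)=\frac{\sin(2s+1)\vartheta}{(2s+1)\sin\vartheta}=1-\frac4{2s+1}\sum_{k=1}^s\sin^2k\vartheta .
\]
This is a polynomial of degree $s$, with $r(0)=1$ and $\sqrt\lambda\,|r(\lambda)|\le1/(2s+1)$ on $[0,1]$. Summing $\sin^2\vartheta\le2\sin^2k\vartheta+2\sin^2(k-1)\vartheta$ over $k=1,\dots,s$ gives $1-r(\lambda)\ge s\lambda/(2s+1)$. So $\phi(\lambda)=(1-r(\lambda))/\lambda$ has degree $s-1$ and is at least $1/3$ on $[0,1]$. Put $\Phi=\phi(D)$.

By \eqref{eq:galerkin}, $(\Phi g,w)=0$. Moreover $\Phi g=\Phi w+d-r(D)d$ and $2w=\sigma-z$. Hence
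\begin{align*}
\|\sigma\|_\Phi^2-\|g'\|_\Phi^2+\|g\|_\Phi^2&=2(\Phi g,\sigma)=2(\Phi g,z)\\
&=(\Phi(\sigma-z),z)+2\delta^2-2(r(D)d,\widetilde Rd).
\end{align*}
The first term in the last line is at most $\frac14\|\sigma\|_\Phi^2$. For the third, $\widetilde R\le2D$ and \eqref{eq:energy} give
\[
|(r(D)d,\widetilde Rd)|\le\sqrt2\,\|r(D)d\|_D\,\delta\le\frac{\sqrt2}{2s+1}\|d\|\,\delta\le\frac{\sqrt\kappa}s\,\delta^2 .
\]
Finally, $\frac34\|\sigma\|_\Phi^2\ge\frac14\|\sigma\|^2$.
\end{proof}

The last lemma is the discrete form of a standard device in stabilization theory \cite{komornik}.

\begin{lemma}\label{lem:decay}
Let $E^n\ge0$ be nonincreasing and let $\Theta\ge1$. If $\sum_{k\ge n}E^k\le\Theta E^n$ for all $n$, then $E^n\le\exp(1-n/\Theta)E^0$ for all $n$.
\end{lemma}

\begin{proof}
The tails $\Pi_n=\sum_{k\ge n}E^k$ satisfy $\Pi_{n+1}\le(1-1/\Theta)\Pi_n$. With $j=\lceil\Theta\rceil-1<\Theta$ we get
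\[
\Theta E^{n+j}\le\Pi_n\le\Theta\exp(-n/\Theta)E^0 .
\]
This proves the claim for indices at least $j$. For smaller indices it follows from monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Summing \eqref{eq:tele} gives
\[
\sum_{n\ge0}\|\sigma_1^n\|^2=Z_0-\|g_1^0\|^2+\sum_{n\ge0}(Z_n+Z_{n+1}).
\]
By \eqref{eq:Z}, $Z_0-\|g_1^0\|^2\le\delta_0^2/4$. Lemma~\ref{lem:key} and \eqref{eq:sumdelta} then yield
\[
\frac14\sum_{n\ge0}\|\sigma_1^n\|^2\le\frac14\delta_0^2+7\sum_{n\ge0}\delta_n^2+38\sum_{n\ge1}\delta_n^2\le45E^0 .
\]
The same holds for player~2, so $\sum_n\|\sigma^n\|^2\le360E^0$. By \eqref{eq:mid}, $\sum_nE^n\le91\kappa E^0$. Any iterate can serve as the starting point, so Lemma~\ref{lem:decay} applies with $\Theta=91\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $s<\infty$. Summing Lemma~\ref{lem:poly} gives $\frac14\sum_n\|\sigma^n\|^2\le2(1+\sqrt\kappa/s)E^0$. By \eqref{eq:mid},
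\[
\sum_{n\ge0}E^n\le(3\kappa+2\kappa^{3/2}/s)E^0 ,
\]
and Lemma~\ref{lem:decay} applies as before. Only the inclusion required in Lemma~\ref{lem:poly} was used, so larger spaces are allowed. In particular, for $W_i^n=\bU_i$ the estimate holds with every finite $s$, and we let $s\to\infty$.
\end{proof}

\begin{remark}[Other ways to iterate]\label{rem:variants}
The fixed-point method $\bu_i^{n+1}=-\alpha_i^{-1}\mathcal P_{U_i}B_i^*\boldsymbol\varphi_i^n$, also considered in \cite{source}, has error operator $I-\kappa R$. It diverges for some initial controls once $\|S_i\|^2>\alpha_i$ for one player. If the players agree to halve their steps, \eqref{eq:chain} and \eqref{eq:half} give the factor $1-m/2$ per round for every $s$. This is the usual averaging argument for parallel minimization \cite{ferris}. If they share inner products, conjugate gradients on \eqref{eq:R} need only $O(\sqrt\kappa)$ iterations per digit. Algorithm~\ref{alg} involves no such agreement.
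\end{remark}

\begin{remark}[$L^2$-norm state constraints]
Like the optimality system and the algorithms in \cite{source}, our game contains no multiplier for a bound on $\|\by\|$. Given multipliers $t_i\ge0$, the Lagrangians are $\cJ_i+\frac{t_i}2\|\by\|^2$. Up to a positive factor and an additive constant, they have the form \eqref{eq:cost} with $\alpha_i$ and $\by_{i,d}$ divided by $1+t_i$. So Theorems~\ref{thm:one} and \ref{thm:many} apply for fixed multipliers, with $\kappa$ replaced by $(1+\max_it_i)\kappa$. We do not analyze an update of the multipliers.
\end{remark}

\section{Extremal Examples}\label{sec:4}

We first show that matrices of the form \eqref{eq:R} arise from Stokes games with finitely many smooth force profiles.

\begin{lemma}[Realization]\label{lem:real}
Let $\Omega,\nu,\alpha_1,\alpha_2$ be given. Let $R\ge mI$ be a symmetric matrix on $\R^{n_1}\times\R^{n_2}$ whose diagonal blocks have their spectra in $(m,1]$. There are operators $B_i$ of rank $n_i$ such that the continuous game has the following properties.
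\begin{enumerate}
\item[(i)] The number $\kappa=1/m$ is admissible.
\item[(ii)] For $\mathbf f=0$ and zero initial controls, Algorithm~\ref{alg} is isometric to the iteration \eqref{eq:galerkin} for the matrix $R$.
\item[(iii)] The map from the targets to the initial gradient $g^0\in\R^{n_1}\times\R^{n_2}$ is linear, continuous and onto.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $n_1+n_2$ smooth, compactly supported, divergence-free fields in $\Omega$ that are orthonormal in $\bL$. They define an isometry $Y:\R^{n_1+n_2}\to\bL$, with restrictions $Y_1,Y_2$ to the two factors. Split the columns of $(R-mI)^{1/2}$ as $[\,G_1\ G_2\,]$, and put
\begin{equation}\label{eq:B}
B_i=\sqrt{\kappa\alpha_i}\,(-\nu\Delta)\,YG_iY_i^* .
\end{equation}
Since $S(-\nu\Delta)Y=Y$, we have $F_i=YG_iY_i^*$ and $F_i^*F_j=Y_iG_i^*G_jY_j^*$. The matrix $G_i^*G_i$ has its spectrum in $(0,1-m]$. This gives (i) and shows that $G_i$ is injective.

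On the product of the ranges of $Y_1$ and $Y_2$, the blocks of the operator in \eqref{eq:R} act as those of the given matrix. The initial gradient $-(F_1^*\by_{1,d},F_2^*\by_{2,d})$ lies in this product, and hence so do all later gradients and steps. This gives (ii). Since $G_i^*$ is onto, (iii) follows.
\end{proof}

\begin{example}[One force profile for each player]\label{ex:one}
Let $\kappa>1$, $n_1=n_2=1$, $A_1=A_2=1$ and $C=1-m$. For every $s$ a round is $e'=-(1-m)(e_2,e_1)$, so
\begin{equation}\label{eq:lowone}
E^n=(1-1/\kappa)^{2n}E^0 .
\end{equation}
With three such players, the error $(1,1,1)$ is multiplied by $-2(1-m)$ in each round, and it grows if $\kappa>2$. So the restriction to two players is necessary.

The two-player game also shows that Theorem~\ref{thm:one} has no one-round version. Allow the initial controls a component in the kernel of $B_i$. The blocks become $A_i=\diag(1,m)$ and $C=\diag(1-m,0)$. For $s=1$ and $g_1=g_2=(1,1)$ we have $d=2g/(1+m)$ and $\widetilde Rd=md$. Hence $\delta^2\le16m$, while $E\ge2/m$. It follows that $E'\ge(1-8\kappa^{-2})E$.
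\end{example}

The idea of the second example is as follows. After $s$ conjugate gradient steps, player~1's residual is $P(A_1)g_1$ for a polynomial $P$ with $P(0)=1$. If $s\ge2$, then $P$ can return to the value $1$ at a point far from $0$, and the player almost ignores an eigenvector located there. An oscillation between the two players holds the zeros of $P$ in place. The little work done on the ignored eigenvector is enough to sustain that oscillation.

\begin{example}[A self-sustaining oscillation]\label{ex:two}
Let $s\ge2$ and $\theta:=s\sqrt m\le1/3000$. Let $P(\lambda)=T_s(1-2\lambda)$, where $T_s$ is the Chebyshev polynomial of the first kind. Then $P(\sin^2\vartheta)=\cos2s\vartheta$, and the zeros of $P$ are
\[
\lambda_j=\sin^2\frac{(2j-1)\pi}{4s}\ge\frac1{4s^2},\qquad j=1,\dots,s .
\]
From now on, sums over $j$ run from $1$ to $s$.

The polynomial $(1-P(\lambda))/\lambda$ vanishes at $\sin^2(\lfloor s/2\rfloor\pi/s)$ and is at least $1$ at $\lambda_s$. Both points lie in $[\frac12,1]$, because $s\ge2$. So we can choose $\lambda_0\in[\frac12,1]$ with
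\[
\frac{1-P(\lambda_0)}{\lambda_0}=\tau:=120\,\theta .
\]
Let $L_j$ be the value at $\lambda_0$ of the $j$th Lagrange basis polynomial for the nodes $\lambda_1,\dots,\lambda_s$. It is nonzero because $P(\lambda_0)>0$. Define
\[
\epsilon_j=\sqrt{m/\lambda_j}\le2\theta,\qquad\beta_j=\sqrt{|L_j|/\epsilon_j},
\]
\[
\Sigma=\sum_j\frac{|L_j|\epsilon_j}{\lambda_j},\qquad M_0=\sum_j\frac{\beta_j^2}{\lambda_j},\qquad M=\sum_j\frac{\beta_j^2}{\lambda_j-2m}.
\]
In $\R^{s+1}$ let $f_0=(1,0,\dots,0)$ and $\beta=(0,\beta_1,\dots,\beta_s)$. The example is the matrix $R$ on $\R^{s+1}\times\R^2$ with
\begin{equation}\label{eq:blocks}
A_1=\diag(\lambda_0,\dots,\lambda_s),\qquad A_2=I,\qquad C=\big[\ \sqrt{\lambda_0-2m}\,f_0\quad\beta/\sqrt M\ \big].
\end{equation}
\end{example}

\begin{lemma}\label{lem:const}
The matrix \eqref{eq:blocks} satisfies the hypotheses of Lemma~\ref{lem:real}, and
\begin{equation}\label{eq:const}
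\sum_j\frac{L_j}{\lambda_j}=\tau,\qquad\Sigma\le16\,\theta,\qquad M-M_0\le3\Sigma\le M_0\le\kappa\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
All of $\lambda_0,\dots,\lambda_s$ lie in $(2m,1]$. By the Cauchy--Schwarz inequality and the definition of $M$,
\[
CC^*\le A_1-2mI\le(1-m)(A_1-mI).
\]
Taking a Schur complement gives $R\ge mI$.

The identity in \eqref{eq:const} is Lagrange interpolation of $(1-P(\lambda))/\lambda$. To bound $\Sigma=\sqrt m\sum_j|L_j|\lambda_j^{-3/2}$, we use the following facts, in which the prime denotes a derivative:
\[
L_j=\frac{P(\lambda_0)}{P'(\lambda_j)(\lambda_0-\lambda_j)},\qquad|P'(\lambda_j)|=\frac s{\sqrt{\lambda_j(1-\lambda_j)}},\qquad\sum_j\frac1{\lambda_j}=-P'(0)=2s^2 .
\]
If $\lambda_j\le\frac14$, then $|L_j|\le4\sqrt{\lambda_j}/s$. These indices contribute at most $8\theta$ to $\Sigma$. Discrete orthogonality of the Chebyshev polynomials gives Fej\'er's inequality (see \cite{rivlin})
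\[
\sum_jL_j^2=\frac1s\Big(1+2\sum_{k=1}^{s-1}T_k(1-2\lambda_0)^2\Big)\le2 .
\]
So the remaining indices contribute at most $8\sqrt m\sqrt{2s}\le8\theta$.

Finally, the $j$th term of $M_0$ is $\epsilon_j^{-2}$ times that of $\Sigma$, and $3\le\epsilon_j^{-2}\le\kappa$. The $j$th term of $M-M_0$ is $2/(1-2\epsilon_j^2)\le3$ times that of $\Sigma$.
\end{proof}

We describe a gradient by linear coordinates $(x,\zeta,\eta)$, defined by
\[
g_1=x=(x_0,\dots,x_s),\qquad-Cg_2=(\lambda_0-2m)\,\zeta f_0+\eta\beta .
\]
Let $q=d_1$ be player~1's step and let $v=w_1=x-A_1q$. Since $A_2=I$, player~2's step is $d_2=g_2$ for any number of conjugate gradient steps. Thus $g_1'=v-Cg_2$ and $g_2'=-C^*q$, that is,
\begin{equation}\label{eq:dyn}
x'=v+(\lambda_0-2m)\,\zeta f_0+\eta\beta,\qquad\zeta'=q_0,\qquad\eta'=(\beta,q)/M .
\end{equation}
The slowly decaying quantity is $\ell=x_0+(\lambda_0-2m)\zeta$. By \eqref{eq:dyn},
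\begin{equation}\label{eq:ell}
\ell'=\ell-2mq_0 .
\end{equation}

Let $\mathcal C$ be the set of gradients for which there is $\xi\in\R$ such that, with $r_j=x_j-\xi\beta_j$,
\begin{equation}\label{eq:cone}
\begin{gathered}
|\zeta|<\ell/10,\qquad|\xi|>\ell,\qquad|\eta|>\ell,\qquad\xi\eta<0,\\
|r_j|<2\epsilon_j\beta_j\ell\quad(1\le j\le s),\qquad\xi\sum_j\frac{\beta_jr_j}{\lambda_j}>0 .
\end{gathered}
\end{equation}
This is an open cone, and $\ell>0$ on it.

\begin{lemma}[Invariant cone]\label{lem:cone}
If $g\in\mathcal C$ and player~1 takes $s$ steps, then $g'\in\mathcal C$ and $\ell'\ge(1-352\,\theta m)\,\ell$.
\end{lemma}

\begin{proof}
The round is homogeneous, and it commutes with changing the signs of $x_1,\dots,x_s$ and $\eta$ together. So we may assume $\ell=1$, $\xi>1$ and $\eta<-1$. Then $0.9<x_0<1.1$, and for $j\ge1$,
\[
x_j=\xi\beta_j(1+t_j),\qquad|t_j|<2\epsilon_j\le4\theta .
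\]

\medskip\noindent\textbf{(I) Player 1's step.}
Put $\gamma=v_0x_0$. By \eqref{eq:galerkin}, $v$ is orthogonal to $\psi(A_1)x$ for every polynomial $\psi$ of degree less than $s$. Taking the Lagrange basis polynomials gives
\begin{equation}\label{eq:vj}
v_j=-L_j\gamma/x_j,\qquad j=1,\dots,s .
\end{equation}
Also $q=\psi(A_1)x$ for one such polynomial, so $q_0/x_0=\sum_jL_jq_j/x_j$. Substituting $q_j=(x_j-v_j)/\lambda_j$ and using \eqref{eq:const}, we get
\[
\frac{q_0}{x_0}=\tau+\gamma\Gamma,\qquad\Gamma:=\sum_j\frac{L_j^2}{\lambda_jx_j^2}\le2\Sigma\le32\,\theta .
\]
Since $\gamma=x_0^2-\lambda_0x_0q_0$ and $\theta\le1/3000$, it follows that
\begin{equation}\label{eq:gamma}
\gamma=\frac{x_0^2(1-\lambda_0\tau)}{1+\lambda_0x_0^2\Gamma}\in\Big[\frac34,\frac54\Big],\qquad0<q_0\le1.1\,(120\theta+40\theta)=176\,\theta .
\end{equation}
By \eqref{eq:ell}, $0.99<1-352\,\theta m\le\ell'<1$. In particular $|\zeta'|=q_0<\ell'/10$.

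\medskip\noindent\textbf{(II) The new remainder.}
Choose $\xi'=\eta$. Then $\xi'<-\ell'$, and $r_j'=v_j$ by \eqref{eq:dyn}. From \eqref{eq:vj} and $|L_j|=\epsilon_j\beta_j^2$,
\[
|v_j|=\frac{\gamma\,\epsilon_j\beta_j}{\xi(1+t_j)}<2\epsilon_j\beta_j\ell' .
\]
We have $|(1+t_j)^{-1}-1|\le3\epsilon_j$ and $\tau\ge7\Sigma$. Therefore
\begin{equation}\label{eq:pump}
-\sum_j\frac{\beta_jv_j}{\lambda_j}=\frac\gamma\xi\sum_j\frac{L_j}{\lambda_j(1+t_j)}\ge\frac\gamma\xi(\tau-3\Sigma)\ge\frac{3\Sigma}\xi .
\end{equation}
Since $\xi'<0$, this proves the last condition in \eqref{eq:cone} for $g'$.

\medskip\noindent\textbf{(III) The oscillation is sustained.}
By \eqref{eq:dyn}, the last condition in \eqref{eq:cone} for $g$, and \eqref{eq:pump},
\[
M\eta'=\sum_j\frac{\beta_j(\xi\beta_j+r_j-v_j)}{\lambda_j}>\xi M_0+\frac{3\Sigma}\xi\ge M_0+3\Sigma\ge M .
\]
The last two inequalities use $\xi>1$ and \eqref{eq:const}. Thus $\eta'>1>\ell'$ and $\xi'\eta'<0$. All conditions in \eqref{eq:cone} now hold for $g'$.
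\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take the matrix of Example~\ref{ex:two}, and put $b=g_1-Cg_2$. Block elimination gives
\[
E=(R^{-1}g,g)=\|g_2\|^2+\big((A_1-CC^*)^{-1}b,b\big).
\]
The component of $b$ along $f_0$ is $\ell$, and $(A_1-CC^*)f_0=2mf_0$. Hence $E\ge\kappa\ell^2/2$ for every gradient.

Consider $x=f_0+(2+t)\beta$, $\zeta=0$ and $\eta=-2$. For small $t>0$ this gradient lies in $\mathcal C$, with $\ell=1$ and $\xi=2$. As $t\to0$, its error $E$ tends to $4M+\kappa/2$. By \eqref{eq:const}, $4M\le8\kappa\Sigma<\kappa/2$. So the open set
\[
\mathcal C_0=\{g\in\mathcal C:\ E<\kappa\ell^2\}
\]
is nonempty. For $g^0\in\mathcal C_0$, Lemma~\ref{lem:cone} gives
\[
E^n\ge\tfrac\kappa2\,\ell_n^2\ge\tfrac\kappa2(1-352\,\theta m)^{2n}\ell_0^2\ge\tfrac12(1-352\,\theta m)^{2n}E^0>0,
\]
and $\theta m=s\kappa^{-3/2}$. Now realize the matrix by Lemma~\ref{lem:real}. By part (iii) of that lemma, the targets for which $g^0\in\mathcal C_0$ form a nonempty open set.
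\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:one} and \ref{thm:many}. For $\kappa\ge2$ and every $s$, \eqref{eq:lowone} gives
\[
N_s\ge\frac\kappa4\log\frac1\varepsilon .
\]
This settles $s=1$. It also settles the case $\sqrt\kappa<3000s$, including $s=\infty$, because then $\kappa^{3/2}/s<3000\kappa$. In the remaining case, Theorem~\ref{thm:slow} gives $E^n\ge\frac12\exp(-710\,sn\kappa^{-3/2})E^0$. Since $\varepsilon\le1/4$,
\[
N_s\ge\frac{\kappa^{3/2}}{1420\,s}\log\frac1\varepsilon .
\]
Together, the two lower bounds prove \eqref{eq:main}.
\end{proof}

\begin{remark}[Dependence on the viscosity]
Fix $\alpha_1,\alpha_2$ and a finite $s\ge2$, and take $\kappa=\nu^{-2}$. The operators \eqref{eq:B} then stay bounded as $\nu\to0$. In these games Algorithm~\ref{alg} needs on the order of $\nu^{-3}$ rounds per digit. By \eqref{eq:kappanu} and Theorem~\ref{thm:one}, a single line search per round needs only $O(\nu^{-2})$ in the same games.
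\end{remark}

\begin{remark}[Invertible operators and fine meshes]
For a fixed number of rounds, the iterates depend continuously on $S_1,S_2$ in operator norm. It suffices to check that the $s$-step conjugate gradient step is continuous at every pair $(A,g)$ with $A$ coercive. This is clear if $g,\dots,A^{s-1}g$ are independent. Otherwise $A^{-1}g=\psi(A)g$ with $\deg\psi<s$, and for a nearby pair $(\hat A,\hat g)$ the minimizing property of the step $\hat d$ gives
\[
\|\hat d-\hat A^{-1}\hat g\|_{\hat A}\le\|\psi(\hat A)\hat g-\hat A^{-1}\hat g\|_{\hat A}\longrightarrow0 .
\]
So, for fixed targets and any prescribed number of rounds, the bound in Theorem~\ref{thm:slow} survives small perturbations, with $\frac14$ in place of $\frac12$. One such perturbation is $B_i+tI$ with small $t\ne0$. These operators are invertible on $\bL$ and on $\mathbf H^1(\Omega)$, as assumed in the error analysis of \cite{source}. Another is any sufficiently fine member of a family of discretizations for which the operators $SB_i\mathcal P_{U_i}$ converge in norm.
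\end{remark}

\section{Conclusion}\label{sec:5}

For the unconstrained two-player Stokes game with a common observation region, the optimal-step gradient method converges for every viscosity and all positive control costs. Its rate has a mesh-independent bound of the same order as that of steepest descent for one player. With $s\ge2$ steps per round, the worst-case number of rounds per digit has order $\kappa+\kappa^{3/2}/s$. Counting $s$ steps for each round, the worst-case work per digit has order $\kappa$ for $s=1$ and order $\kappa^{3/2}$ throughout the range $2\le s\le\sqrt\kappa$.

We have not optimized the constants, and several questions remain. We do not know whether the asymptotic factor in \eqref{eq:lowone} is the exact worst case for $s=1$. The slow games use specially constructed control operators, and we do not know whether the exponent $3/2$ occurs when each $B_i$ is multiplication by the characteristic function of a subdomain. Finally, different observation regions destroy the symmetry of $R$, on which our upper bounds depend.

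\end{document}
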